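# A limit to the accuracy of ROC curve estimators based on separately smoothed distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Many estimators of the receiver operating characteristic (ROC) curve estimate each of the two distribution functions from its own sample and compose the results. Since the curve does not depend on the measurement scale, we ask by how much a nonrandomized estimator of this kind can reduce the mean integrated squared error of the empirical ROC curve on all scales at once. For two samples with sizes of order $n$, we prove that the reduction is at most of order $n^{-2}$. This holds even if the curve is known to be binormal or bilogistic, with parameters in a small neighbourhood of an equal-variance point. The unfavourable scale depends on the estimator and on the sample sizes. The order $n^{-2}$ is attained, whereas a rank estimator gains order $n^{-1}$ in the same models. We also show that, for all sample sizes, no such estimator dominates the empirical curve over all pairs of smooth positive densities.

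**Keywords** ROC curve · Plug-in estimator · Second-order lower bound · Ramsey's theorem · Admissibility

## 1 Introduction

The ROC curve summarizes how well a diagnostic score separates two populations. If the score has continuous distribution functions $F$ and $G$ in the healthy and the diseased population, the curve is $ROC(t)=1-R(1-t)$, where
$$R(t)=G(F^{-1}(t)),\qquad 0<t<1 .$$
We work with $R$, which leaves all integrated errors unchanged. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from $F$ and $G$, with empirical distribution functions $F_m$ and $G_n$. Let $M_k$ be the number of $Y_j$ not exceeding the order statistic $X_{k:m}$. The empirical curve, studied by Hsieh and Turnbull (1996), is
$$R_{m,n}(t)=G_n(F_m^{-1}(t))=M_{\lceil mt\rceil}/n .$$
We measure accuracy by $\mathrm{MISE}(\widehat R)=E\int_0^1(\widehat R-R)^2\,dt$.

A common way to improve on $R_{m,n}$ is to smooth $F_m$ and $G_n$ before composing them. Lloyd (1998) used kernels, Qiu and Le (2001) combined a kernel with a smooth quantile estimator, and Rufibach (2012) used log-concave fits. For fixed smooth densities, Lloyd and Yong (1999) showed that the empirical curve has unbounded deficiency relative to the kernel estimator. Jokiel-Rokita and Pulit (2013), developing an idea of Zieliński (2007), interpolated between the midpoints of consecutive order statistics. Their distribution function estimators stay within $1/m$ and $1/n$ of the empirical ones on every measurement scale. Their ROC estimator had smaller MISE than $R_{m,n}$ in all their simulations.

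An increasing transformation of the score changes neither $R$ nor $R_{m,n}$, but it changes all these estimators. This defect is well known and has motivated invariant methods (Du and Tang 2009; Pulit 2016). We know of no earlier bound on what it must cost. It is conceivable, for instance, that a better interpolation rule, or a locally adaptive bandwidth, would retain the advantage of kernel smoothing on every scale.

We show that this is impossible when each sample is smoothed on its own. For comparable sample sizes, no nonrandomized rule can guarantee on all scales a reduction in MISE of larger order than $n^{-2}$. This remains true when $R$ is known to lie in a small two-parameter family around an equal-variance binormal or bilogistic curve. The reason is that, on a suitable scale, such an estimator uses at each $t$ essentially only one of the counts $M_1,\dots,M_m$.

The closest earlier argument is that of Yu and Chow (1991). They showed that any estimator of one continuous distribution function is nearly invariant under some distribution. Obtaining order invariance from Ramsey's theorem is also a standard device in complexity theory (Moran et al. 1985). Invariance alone cannot give our bound, because rank estimators violate it. The further step, Lemma 1, is akin to the positional dictatorship theorems of social choice (Gevers 1979). Our risk bound uses the van Trees method (Gill and Levit 1995), with two scores combined as in the inequality of Stam (1959).

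Section 2 contains the bound. In Sect. 3 we show that its order is exact and that a rank estimator does much better. Section 4 treats fixed sample sizes, and Sect. 5 discusses the scope of the results.

## 2 Separately smoothed ROC curve estimators

Write $\mathbf x$ and $\mathbf y$ for the two vectors of order statistics. We call an estimator *separately smoothed* if
$$\widehat R(t)=\widehat R(\mathbf x,\mathbf y;t)=\widehat G\bigl(\mathbf y;\,q(\mathbf x;t)\bigr),\qquad 0<t<1, \tag{1}$$
where $q$ and $\widehat G$ are Borel functions, nondecreasing in their last arguments, with values in $\mathbb R$ and $[0,1]$, respectively. Usually $q=\widehat F^{-1}$. We assume no continuity, equivariance or consistency, and both functions may depend on $m$, $n$ and the model.

Let $\Psi$ be either the standard normal distribution function $\Phi$ or the logistic one, $\Lambda(z)=1/(1+\exp(-z))$. The binormal and bilogistic curves are
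$$R_\theta(t)=\Psi\bigl(\mu+\sigma\Psi^{-1}(t)\bigr),\qquad \theta=(\mu,\sigma).$$
A *scale* is an increasing $C^\infty$ diffeomorphism $h$ of $(0,1)$ onto $\mathbb R$. The pair $(\theta,h)$ determines $F=h^{-1}$ and $G=R_\theta\circ h^{-1}$. These have positive $C^\infty$ densities, and their curve is $R_\theta$.

In Sects. 2 and 3 we fix $\lambda\in(0,1]$ and a set $\Theta$, and assume the following.

**(A)** The set $\Theta\subset\mathbb R\times(0,\infty)$ is compact, its interior contains a point $(\mu_0,1)$, and $\lambda\le m/n\le1/\lambda$.

The first two simulation designs of Jokiel-Rokita and Pulit (2013) are points of this form. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\Psi,\Theta,\lambda$. The *guaranteed gain* of an estimator is
$$\Gamma(\widehat R)=\inf_{\theta\in\Theta}\ \inf_h\ \bigl\{\mathrm{MISE}_{\theta,h}(R_{m,n})-\mathrm{MISE}_{\theta,h}(\widehat R)\bigr\}.$$

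Fix $t$, and let $f(\mathbf x,\mathbf y)$ be a nondecreasing function of (1). Then there are no $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$ with
$$f(\mathbf x,\mathbf y)<f(\mathbf x',\mathbf y)\quad\text{and}\quad f(\mathbf x,\mathbf y')>f(\mathbf x',\mathbf y'), \tag{2}$$
because the two inequalities would order $q(\mathbf x;t)$ and $q(\mathbf x';t)$ in opposite ways. By the *interleaving* of two samples without ties we mean the sequence of labels $X,Y$ in the ordered pooled sample.

**Lemma 1** *Let $f(\mathbf x,\mathbf y)$ be a real function, defined for samples without ties, which depends only on their interleaving. If (2) never occurs, then $f$ is a function of $M_k$ for a single $k\in\{1,\dots,m\}$.*

*Proof* Call $k$ pivotal if, in some interleaving, exchanging $x_k$ with an adjacent coordinate of $\mathbf y$ changes $f$. Suppose that $k\ne k'$ are both pivotal. For $a,b\in\{-1,1\}$, let $\mathbf x^{ab}$ be the vector $(1,\dots,m)$ with $a/8$ added to coordinate $k$ and $b/8$ added to coordinate $k'$.

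We can realize the pivotal exchange for $k$ by a vector $\mathbf y$ with one coordinate equal to $k$ and all others at distance more than $1/4$ from the integers. Then $f(\mathbf x^{ab},\mathbf y)$ is a nonconstant function of $a$ alone. In the same way we find $\mathbf y'$ such that $f(\mathbf x^{ab},\mathbf y')$ is a nonconstant function of $b$ alone. Choose $a$ to minimize the first function and $b$ to maximize the second. Then $\mathbf x=\mathbf x^{ab}$ and $\mathbf x'=\mathbf x^{-a,-b}$ satisfy (2), a contradiction.

Hence there is a $k$ such that no other index is pivotal. Any two interleavings with the same $M_k$ are connected by adjacent exchanges that do not involve $x_k$, so they give the same value of $f$. □

A *one-count estimator* is an estimator $R^*(t)=\varphi_t(M_{k(t)})$, where $k(t)\in\{1,\dots,m\}$ and $\varphi_t:\{0,\dots,n\}\to[0,1]$ are nonrandom and piecewise constant in $t$.

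**Lemma 2** *For every separately smoothed $\widehat R$ and every $\varepsilon>0$, there are a scale $h$ and a one-count estimator $R^*$ such that*
$$E\int_0^1|\widehat R-R^*|\,dt<\varepsilon\qquad\text{when }F=G=h^{-1}.$$

*Proof* Fix integers $T\ge1$ and $K\ge2(m+n)$. Put $t_i=(i-\frac12)/T$ and
$$f_i(\mathbf x,\mathbf y)=\lfloor T\widehat R(\mathbf x,\mathbf y;t_i)\rfloor/T,\qquad \mathbf f=(f_1,\dots,f_T).$$
The Borel map $\mathbf f$ takes finitely many values. Call $(\mathbf x,\mathbf y)$ regular if it is a Lebesgue density point of the level set of $\mathbf f$ containing it. Almost every pair is regular. So there are arbitrarily large finite subsets of $\mathbb R$ in which every pair of samples formed from $m+n$ distinct elements is regular.

Colour each $(m+n)$-element subset of such a set by the list of values of $\mathbf f$ at its $\binom{m+n}{m}$ divisions into two samples, indexed by the interleaving. The number of colours is bounded independently of the size of the set. By the theorem of Ramsey (1930), a sufficiently large set contains points $z_1<\dots<z_K$ all of whose $(m+n)$-element subsets have the same colour.

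On these points, $f_i$ agrees with a function $f_i^*$ of the interleaving. Since $K\ge2(m+n)$, every configuration $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$ has an order-isomorphic copy among them. Thus (2) never occurs for $f_i^*$, and by Lemma 1, $f_i^*$ is a function of one count. Define $R^*(t)=f_i^*$ for $(i-1)/T<t\le i/T$.

Let $A_j$ be the closed interval of length $(1-1/K)/K$ centred at $(j-\frac12)/K$. For small $\delta>0$, take a scale $h$ that maps each $A_j$ affinely onto $[z_j-\delta,z_j+\delta]$. Write the observations as $h(U_1),\dots,h(U_{m+n})$, with independent uniform $U_i$. With probability at least $1-(m+n)^2/K$, the $U_i$ fall into distinct intervals $A_j$.

Given these intervals, $(\mathbf x,\mathbf y)$ is uniform on a cube of side $2\delta$ centred at a regular pair with the same interleaving. There are finitely many such cubes. For small $\delta$, the conditional probability that $f_i=f_i^*$ for all $i$ is therefore at least $1-1/K$. On that event, monotonicity of $\widehat R$ in $t$ gives $\int|\widehat R-R^*|\,dt\le2/T$. Hence
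$$E\int_0^1|\widehat R-R^*|\,dt\le \frac2T+\frac{(m+n)^2+1}{K},$$
which is less than $\varepsilon$ for large $T$ and $K$. □

For a particular rule the scale may be simple. Take the estimator of Jokiel-Rokita and Pulit with linear interpolation, replace each score $z$ by $\exp(\beta z)$, and let $\beta\to\infty$. For $(j-1)/m<t<j/m$ and $2\le j\le m-1$, the estimated quantile is asymptotically a constant multiple of the transformed $X_{j+1:m}$. The estimate then tends to $(M_{j+1}-1)/n$ whenever $2\le M_{j+1}\le n-1$.

It remains to bound the gain of one-count estimators. Put $w(u)=u(1-u)$. We need a form of Taylor's formula that is valid up to the endpoints.

**Lemma 3** *Let $j\ge1$ and $0\le\gamma\le1/2$, and let $f\in C^j(0,1)$ satisfy $|f^{(j)}|\le Bw^{1-j-\gamma}$. Then, for all $s,u\in(0,1)$,*
$$\Bigl|f(u)-\sum_{i<j}\frac{f^{(i)}(s)}{i!}(u-s)^i\Bigr|\le2B\,w(s)^{1-j-\gamma}|u-s|^j .$$

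*Proof* By concavity, $w(s+\beta(u-s))\ge(1-\beta)w(s)$ for $0\le\beta\le1$. Insert this into the integral form of the remainder and use $\int_0^1(1-\beta)^{-\gamma}d\beta\le2$. □

We pass to the coordinate $z=\Lambda^{-1}(u)$. Suppressing $\theta$, define
$$\omega=\Lambda'=w\circ\Lambda,\qquad \kappa=\Psi^{-1}\circ\Lambda,\qquad \rho=\kappa^{-1}(\mu+\sigma\kappa),\qquad e=\frac1{\kappa'\circ\rho},\qquad r=\omega\circ\rho .$$
Then $R_\theta\circ\Lambda=\Lambda\circ\rho$ and $\nabla_\theta\rho=(e,e\kappa)$, and $r(z)=R_\theta(u)(1-R_\theta(u))$.

Call a smooth function of $(\theta,z)$ *moderate* if it and each of its derivatives is bounded by a polynomial in $|z|$, uniformly on $\Theta$. The functions $\kappa,1/\kappa',\rho,e,1/e$ are moderate. In the logistic case this is clear, since $\kappa(z)=z$. In the normal case,
$$(\kappa^{-1})'(x)=H(x)+H(-x),\qquad H=\Phi'/(1-\Phi),\qquad H'(x)=H(x)(H(x)-x).$$
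The first expression lies between two positive multiples of $1+|x|$, so the assertion follows from the chain rule.

In the normal case $H(x)\sim x$ as $x\to\infty$, and so $\kappa^{-1}(x)\sim x|x|/2$. Thus, as $|z|\to\infty$, the ratio $\rho(z)/z$ tends uniformly on $\Theta$ to $\sigma^2$. In the logistic case it tends to $\sigma$. Put
$$\eta=1/40,\qquad \ell(z)=\omega(z)^{-\eta},$$
and fix a closed rectangle $\Theta_0\subset\Theta$ around $(\mu_0,1)$, so small that $|\rho(z)-z|\le\eta|z|+C$ on it. On $\Theta_0$ we then have
$$c\,\omega/\ell\le r\le C\omega\ell . \tag{3}$$

Every moderate function is $O(\ell)$. Every derivative of $r$ or of $\omega$ equals that function times a moderate one. Since $d/du=\omega^{-1}d/dz$, it follows that
$$|f^{(j)}|\le Cw^{1-j-2\eta},\qquad j=1,2,3, \tag{4}$$
both for $f=R_\theta$ and for $f=(r\chi)\circ\Lambda^{-1}$ with any fixed moderate $\chi$. Finally, let
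$$V(z)=\frac{r(z)}n+\frac{r(z)^2\rho'(z)^2}{(m+1)\omega(z)},\qquad \mathcal T_n=\{t:w(t)\ge n^{-2/3}\}.$$
Below, $\tau=\Lambda^{-1}(t)$, and $w$ and $\ell$ without arguments stand for $w(t)$ and $\ell(\tau)$.

**Lemma 4** *For $\theta\in\Theta_0$,*
$$\mathrm{MISE}(R_{m,n})\le\int_{\mathcal T_n}V(\tau)\,dt+Cn^{-2}.$$

*Proof* Let $k=\lceil mt\rceil$, $U=F(X_{k:m})$ and $R=R_\theta$. Given $U$, the count $M_k$ is binomial with parameters $n$ and $R(U)$. So the mean squared error at $t$ is
$$E\{R(U)-R(t)\}^2+n^{-1}E\{R(U)(1-R(U))\}. \tag{5}$$
The variable $U$ is beta distributed, with mean $s=k/(m+1)$ and variance $w(s)/(m+2)$. Its third and fourth central moments are $O(w(s)/m^2)$ and $O(w(s)^2/m^2+w(s)/m^3)$. Put $D=U-t$. Since $|s-t|\le1/m$,
$$ED=O(n^{-1}),\qquad ED^2=\frac{w}{m+1}+O(n^{-2}).$$
On $\mathcal T_n$ we also have $ED^3=O(w/n^2)$ and $ED^4=O(w^2/n^2)$.

By (4) and Lemma 3 with $j=2,3$,
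$$\{R(U)-R(t)\}^2=R'(t)^2D^2+R'(t)R''(t)D^3+O(\ell^4D^4/w^2).$$
By the case $j=2$, the second term of (5) is $r(\tau)/n+O(\ell^2/n^2)$ on $\mathcal T_n$. As $R'(t)=r(\tau)\rho'(\tau)/w$, expression (5) equals $V(\tau)+O(\ell^4/n^2)$ on $\mathcal T_n$.

Outside $\mathcal T_n$, use the case $j=1$ and $E|D|\le C(w+1/n)$. These bound (5) by $C\ell^4(w/n+n^{-2})$. The lemma follows because $\ell^4=w^{-1/10}$ is integrable and the integral of $w^{9/10}$ outside $\mathcal T_n$ is $O(n^{-19/15})$. □

Let $\pi$ be the product of two squared-cosine densities on $\Theta_0$, vanishing on its boundary. It satisfies $\int|\nabla\pi|^2/\pi<\infty$. We write $E_\pi$ for expectation when $\theta$ is drawn from $\pi$.

**Lemma 5** *For all sufficiently large $n$, all $t\in\mathcal T_n$, all $k\in\{1,\dots,m\}$ and all real functions $\varphi$,*
$$E_\pi\{\varphi(M_k)-R_\theta(t)\}^2\ge E_\pi V(\tau)-C\ell^{16}n^{-2}.$$

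*Proof* Put $s=k/(m+1)$, $\zeta=\Lambda^{-1}(s)$, $U=F(X_{k:m})$, $Z=\Lambda^{-1}(U)$ and $\Delta=\varphi(M_k)-R_\theta(t)$. The joint density $p$ of $(\theta,Z,M_k)$ at $(\theta,z,j)$ is proportional to
$$\pi(\theta)\,\Lambda(z)^k(1-\Lambda(z))^{m+1-k}\binom nj\Lambda(\rho(z))^j\bigl(1-\Lambda(\rho(z))\bigr)^{n-j}.$$
Take smooth functions $a(\theta)$ and $g(\theta)$ and a constant $b$, all to be chosen later. Set
$$A=(a-b\kappa(\zeta),\,b),\qquad \psi(z)=e(z)\{a+b(\kappa(z)-\kappa(\zeta))\}-g\rho'(z).$$
The divergence of $p\cdot(A,-g)$ in the variables $(\mu,\sigma,z)$, divided by $p$, is
$$S=(M_k-nR_\theta(U))\,\psi(Z)+(m+1)\,g\,(U-s)+\frac{\operatorname{div}_\theta(\pi A)}{\pi}.$$
Integration by parts has no boundary terms and gives
$$E_\pi\Delta S=E_\pi\,A\cdot\nabla_\theta R_\theta(t)=E_\pi\,r(\tau)e(\tau)\{a+b(\kappa(\tau)-\kappa(\zeta))\}.$$

The first term of $S$ has mean zero given $(\theta,Z)$, and the second has mean zero given $\theta$. The three terms are therefore orthogonal. With
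$$B=\sup_{\Theta_0}(|a|+|\nabla a|+|g|)+|b|(1+|\kappa(\zeta)|),$$
we obtain
$$E_\pi S^2\le nE_\pi r(Z)\psi(Z)^2+(m+1)\omega(\zeta)E_\pi g^2+CB^2 .$$
The function $\psi$ is a linear combination of $e$, $e\kappa$ and $\rho'$ with coefficients bounded by $B$. Since $EU=s$, (4) and Lemma 3 with $j=2$ yield
$$nE\{r(Z)\psi(Z)^2\mid\theta\}\le nr(\zeta)\psi(\zeta)^2+C\ell(\zeta)^2B^2 .$$

Give $b$ the sign of $\tau-\zeta$, and put $\alpha=\min\{|\tau-\zeta|,1\}$. By (3), and because $1/e$ and $1/\kappa'$ are moderate,
$$2r(\tau)e(\tau)\,b\,(\kappa(\tau)-\kappa(\zeta))\ge c_1w\ell^{-2}\alpha|b|$$
for a constant $c_1>0$. The inequality $\Delta^2\ge2\Delta S-S^2$ now gives
$$
\begin{aligned}
E_\pi\Delta^2\ge{}&E_\pi\bigl[2r(\tau)e(\tau)a-nr(\zeta)\psi(\zeta)^2-(m+1)\omega(\zeta)g^2\bigr]\\
&+c_1w\ell^{-2}\alpha|b|-C\ell(\zeta)^2B^2 .
\end{aligned}\tag{6}
$$

Suppose first that $|\tau-\zeta|\le1$, so that $\omega$ is comparable to $w$ between $\tau$ and $\zeta$. Choose
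$$g=\frac{r(\zeta)\rho'(\zeta)}{(m+1)\omega(\zeta)},\qquad a=\frac{1/n+g\rho'(\zeta)}{e(\zeta)} .$$
Then $\psi(\zeta)=1/n$ and
$$r(\zeta)e(\zeta)a=V(\zeta)=nr(\zeta)\psi(\zeta)^2+(m+1)\omega(\zeta)g^2 .$$
By (3), the functions $a$, $\nabla a$ and $g$ are $O(\ell^2/n)$. Between $\tau$ and $\zeta$ we have $(re)'=O(w\ell^2)$ and $V'=O(w\ell^3/n)$. Hence the square bracket in (6) is at least $V(\tau)-C_1\alpha w\ell^4/n$ for a constant $C_1$. Taking $|b|=C_1\ell^6/(c_1n)$ cancels this error. Then $B=O(\ell^7/n)$, and (6) gives the assertion.

Suppose next that $|\tau-\zeta|>1$. Take $a=g=0$, so that the square bracket vanishes. Both $\ell$ and $\ell(\zeta)$ are $O(n^\eta)$, and $B=O(n^\eta|b|)$. Thus
$$E_\pi\Delta^2\ge\sup_{|b|}\bigl\{cwn^{-2\eta}|b|-Cn^{4\eta}b^2\bigr\}\ge cw^2n^{-8\eta}\ge cwn^{-13/15}.$$
On the other hand, $V(\tau)\le Cw\ell^3/n\le Cwn^{-37/40}$. Since $13/15<37/40$, we get $E_\pi\Delta^2\ge E_\pi V(\tau)$ for large $n$. □

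These lemmas lead to the main result.

**Theorem 1** *Under (A), there is a constant $C=C(\Psi,\Theta,\lambda)$ such that every separately smoothed estimator satisfies*
$$\Gamma(\widehat R)\le Cn^{-2}.$$

*Proof* As $\Gamma\le1$, we may assume that $n$ is large. The function $\ell^{16}=w^{-2/5}$ is integrable. So Lemmas 4 and 5 show that every one-count estimator satisfies
$$E_\pi\int_{\mathcal T_n}(R^*-R_\theta)^2dt\ge E_\pi\int_0^1(R_{m,n}-R_\theta)^2dt-Cn^{-2}.$$
Neither side depends on the scale.

Keep $m,n$ fixed, and take $h$ and $R^*$ from Lemma 2. Write the observations as $h(U_1),\dots,h(U_{m+n})$. Under $E_\pi$, the vector $(U_i)$ has the density $\int\prod_{j=1}^nR_\theta'(u_{m+j})\pi(\theta)\,d\theta$, which does not depend on $h$. As $\varepsilon\to0$, the bounded variable $\int|\widehat R-R^*|\,dt$ tends to zero in Lebesgue measure on the unit cube. Hence its $E_\pi$-expectation also tends to zero. The squared errors of the two estimators differ by at most $2|\widehat R-R^*|$, and therefore
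$$\sup_hE_\pi\int_{\mathcal T_n}(\widehat R-R_\theta)^2dt\ge E_\pi\int_0^1(R_{m,n}-R_\theta)^2dt-Cn^{-2}. \tag{7}$$
An infimum over $\theta$ does not exceed an average over $\theta$, so the theorem follows. □

The bound holds a fortiori over any class of curves containing $\{R_\theta:\theta\in\Theta\}$. The estimator of Jokiel-Rokita and Pulit (2013) uses two end points which may depend on both samples. This does not help.

**Corollary 1** *Under (A), their estimator satisfies $\Gamma\le Cn^{-2}$ for every interpolating function and every choice of the end points.*

*Proof* We may again take $n$ large. Their quantile estimator does not depend on the end points on $[1/m,1-1/m]\supset\mathcal T_n$. Neither does their estimator of $G$, once it is truncated to $[1/n,1-1/n]$. The truncated ROC estimator thus agrees on $\mathcal T_n$ with one of the form (1). Truncation increases the squared error by at most $n^{-2}$, and (7) applies. □

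*Remark 1* Theorem 1 holds with the same constant if the two sample spaces have finite Borel partitions such that (1) holds on each product of cells. This covers any deterministic exchange of a bounded number of bits between the holders of the two samples, however fast the bound grows with $n$.

To see this, append the two cell labels to $\mathbf f$ in Lemma 2. On $\{z_1,\dots,z_K\}$ the labels then depend only on the interleaving. Any two interleavings can be realized there with the same $\mathbf x$, and also with the same $\mathbf y$. Both labels are therefore constant, and the rest of the proof is unchanged.

## 3 Sharpness of the bound

A slight shrinkage of $G_n$, with no smoothing, already attains the order in Theorem 1. Estimators which combine the samples before smoothing can gain a fixed fraction of the MISE. The latter is to be expected from work on the binormal model (Hsieh and Turnbull 1996; Cai and Moskowitz 2004). We include a short proof of the uniform statement needed here.

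**Theorem 2** *Assume (A), and let $J=\min_{\theta\in\Theta}\int_0^1R_\theta(1-R_\theta)\,dt>0$.*

(a) *The estimator (1) with $q=F_m^{-1}$, $\widehat G=(1-\gamma)G_n+\gamma/2$ and $\gamma=4J/n$ has $\Gamma\ge4J^2n^{-2}$.*

(b) *There is a rank estimator $\widetilde R$ with $\Gamma(\widetilde R)\ge cn^{-1}$ for all sufficiently large $n$.*

*Proof* (a) We use the norm and inner product of $L^2(0,1)$, and put $R=R_\theta$ and $J_\theta=\int R(1-R)$. Conditioning on the first sample gives $E\|R_{m,n}-R\|^2\ge J_\theta/n$ and
$$E\|R_{m,n}-\tfrac12\|^2=E\{G_n(X_1)-\tfrac12\}^2=\|R-\tfrac12\|^2+J_\theta/n .$$
Consequently,
$$2E\langle R_{m,n}-\tfrac12,R_{m,n}-R\rangle=E\|R_{m,n}-R\|^2+E\|R_{m,n}-\tfrac12\|^2-\|R-\tfrac12\|^2\ge2J/n .$$
The gain of $R_{m,n}-\gamma(R_{m,n}-\frac12)$ is therefore at least $2\gamma J/n-\gamma^2/4=4J^2/n^2$.

(b) Fix a compact interval whose interior contains $\mu+\sigma x$ for all $\theta\in\Theta$ and $x\in[0,1]$. Let $W(x)$ be $\Psi^{-1}(R_{m,n}(\Psi(x)))$ truncated to this interval. For $\delta\in(0,1)$, define
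$$\widetilde R(\Psi(\beta\delta))=\Psi\bigl((1-\beta)W(0)+\beta W(\delta)\bigr),\qquad0\le\beta\le1,$$
and put $\widetilde R=R_{m,n}$ elsewhere. Let $d(x)=\Psi'(\mu+\sigma x)$ and $D(x)=(R_{m,n}-R)(\Psi(x))/d(x)$. Taylor's formula gives
$$(\widetilde R-R)(\Psi(\beta\delta))=d(\beta\delta)\{(1-\beta)D(0)+\beta D(\delta)\}+O\bigl(D(0)^2+D(\delta)^2\bigr).$$

Condition on the first sample, and use the moments of multinomial counts and of uniform order statistics. Uniformly in $\theta\in\Theta$ and $0\le x\le x'\le1$, this gives $ED(x)^4=O(n^{-2})$ and $nED(x)D(x')=\Sigma(x,x')+o(1)$. Here, with $t=\Psi(x)$ and $t'=\Psi(x')$,
$$\Sigma(x,x')=\frac{R(t)(1-R(t'))+(n/m)R'(t)R'(t')\,t(1-t')}{d(x)d(x')} .$$
Hence $n$ times the reduction in mean squared error at $\Psi(\beta\delta)$ equals
$$d(\beta\delta)^2\bigl\{\Sigma(\beta\delta,\beta\delta)-(1-\beta)^2\Sigma(0,0)-2\beta(1-\beta)\Sigma(0,\delta)-\beta^2\Sigma(\delta,\delta)\bigr\}+o(1).$$
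The expression in braces is $\beta(1-\beta)\delta\,(\partial_1\Sigma-\partial_2\Sigma)(0,0)+O(\delta^2)$, and
$$(\partial_1\Sigma-\partial_2\Sigma)(0,0)=\frac{\Psi'(0)}{d(0)^2}\Bigl\{R'(\tfrac12)+\frac nmR'(\tfrac12)^2\Bigr\}\ge c .$$
Integration over $t$ yields $n\Gamma(\widetilde R)\ge c\delta^2-C\delta^3+o(1)$. It remains to fix a small $\delta$. □

## 4 Comparison at fixed sample sizes

When the curve is unrestricted, even a small uniform improvement is impossible. The first step of the proof is the familiar stepwise Bayes argument for a binomial proportion (see Cohen and Kuo 1985). A related result for the area under the curve is the admissibility of the Mann–Whitney statistic (Yu and Govindarajulu 1995).

**Theorem 3** *Let $m,n\ge1$. Suppose that $\widehat R$ is separately smoothed and that $\mathrm{MISE}(\widehat R)\le\mathrm{MISE}(R_{m,n})$ whenever $F$ and $G$ have positive $C^\infty$ densities on $\mathbb R$. Then $\widehat R=R_{m,n}$ for Lebesgue almost all $(\mathbf x,\mathbf y,t)$.*

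*Proof* If the densities converge in $L^1$, the laws of the samples converge in total variation. The curves $R(t)=P(F(Y)<t)$ then converge almost everywhere. The assumed inequality therefore extends to all pairs of densities.

For a bounded open interval $I$, let $G_-$ and $G_+$ have positive densities on the half-lines to its left and right. Take $F$ uniform on $I$ and $G=pG_-+(1-p)G_+$. Then $R\equiv p$ and $R_{m,n}\equiv M_1/n$. The conditional expectation $E_j$ given $M_1=j$ does not depend on $p$, and the assumption reads
$$\sum_{j=0}^n\binom njp^j(1-p)^{n-j}\Bigl[E_j\|\widehat R-\tfrac jn\|^2+2(\tfrac jn-p)E_j\!\int_0^1(\widehat R-\tfrac jn)\,dt\Bigr]\le0 .$$
The cases $p=0$ and $p=1$ show that the terms $j=0$ and $j=n$ vanish. Divide by $p(1-p)$ and integrate over $p$. The linear terms integrate to zero, so $E_j\|\widehat R-j/n\|^2=0$ for all $j$.

Now let $I$ run over intervals with rational ends, and use monotonicity in $t$. For almost all $(\mathbf x,\mathbf y)$ we obtain
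$$\widehat R(\mathbf x,\mathbf y;\cdot)\equiv G_n(x_1)\quad\text{whenever }[x_1,x_m]\text{ contains no }y_j . \tag{8}$$

Call $\mathbf x$ good if (8) holds for almost every $\mathbf y$. Almost every $\mathbf x$ is good. If $\mathbf x$ and $\mathbf x'$ are good and $x_m<x_1'$, placing $\mathbf y$ between them shows that
$$q(\mathbf x;t)<q(\mathbf x';t')\quad\text{for all }t,t'. \tag{9}$$
Choose a countable set $\mathcal D$ of good samples such that every open interval contains one of them entirely. For good $\mathbf x$, put
$$\xi(\mathbf x;t)=\sup\{x_1':\ \mathbf x'\in\mathcal D,\ q(\mathbf x';\tfrac12)\le q(\mathbf x;t)\}.$$
This function is measurable and nondecreasing in $t$. By (9), it lies in $[x_1,x_m]$.

A sample $\mathbf x'\in\mathcal D$ lying strictly to the left of $\xi$ has $q(\mathbf x';\frac12)\le q(\mathbf x;t)$, again by (9). One lying strictly to the right satisfies the opposite inequality, by definition. For almost every $\mathbf y$, we can take one sample of each kind in the gap of $\mathbf y$ that contains $\xi$. Then (8) and the monotonicity of $\widehat G$ give
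$$\widehat R(\mathbf x,\mathbf y;t)=G_n(\xi(\mathbf x;t))\quad\text{almost everywhere}.$$

To identify $\xi$, let $F$ and $G_0$ have arbitrary densities on $I$, and take $G=pG_-+\varepsilon G_0+(1-p-\varepsilon)G_+$. On $I$ we have $G=p+\varepsilon G_0$. Conditioning on the first sample gives
$$\mathrm{MISE}(\widehat R)=\frac{p(1-p)}n+\frac{\varepsilon(1-2p)}n\,E\int_0^1G_0(\xi(\mathbf x;t))\,dt+O(\varepsilon^2).$$
The same formula holds for $R_{m,n}$, with $F_m^{-1}$ in place of $\xi$. Let $\varepsilon\downarrow0$, first with $p=1/4$ and then with $p=3/4$. It follows that
$$S=\int_0^1G_0(\xi(\mathbf x;t))\,dt-\frac1m\sum_{i=1}^mG_0(x_i)$$
has mean zero for every density of $F$ on $I$.

Regard $S$ as a symmetric function on $I^m$. Take a density proportional to $\sum_{i=1}^m\beta_i\mathbf 1_{A_i}$, where the $A_i$ are subintervals of $I$. The coefficient of $\beta_1\cdots\beta_m$ shows that $S$ integrates to zero over $A_1\times\dots\times A_m$. Hence $S=0$ almost everywhere.

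Finally, let $G_0$ run over the uniform distributions on rational subintervals of $I$. For almost every $\mathbf x$ with coordinates in $I$, the map $\xi(\mathbf x;\cdot)$ must then send Lebesgue measure to the empirical measure. Being nondecreasing, it equals $F_m^{-1}$ almost everywhere. Since $I$ is arbitrary, the proof is complete. □

## 5 Concluding remarks

Under (A), the largest reduction in MISE that a separately smoothed estimator can guarantee on all scales has exact order $n^{-2}$. As $\mathrm{MISE}(R_{m,n})\ge J/n$, the guaranteed relative reduction is $O(1/n)$. No choice of interpolating function, kernel, shape constraint or own-sample bandwidth can improve this order. A larger gain requires either assumptions about the measurement scale or joint use of the two samples in the smoothing step.

Theorem 1 is a worst-case statement. It is consistent with the expansions of Lloyd and Yong (1999) and with the simulations of Jokiel-Rokita and Pulit (2013), both of which concern fixed scales. Our scale gives positive $C^\infty$ densities, but it depends on the estimator and on the sample sizes, and the proof gives no useful bound on its derivatives. We do not know how mild a family of scales suffices.

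The results do not cover randomized rules. Nor do they cover real-valued bandwidths computed from both samples, such as those of Hall and Hyndman (2003).

## References

Cai, T., Moskowitz, C.S.: Semi-parametric estimation of the binormal ROC curve for a continuous diagnostic test. Biostatistics **5**, 573–586 (2004)

Cohen, M.P., Kuo, L.: The admissibility of the empirical distribution function. Ann. Stat. **13**, 262–271 (1985)

Du, P., Tang, L.: Transformation-invariant and nonparametric monotone smooth estimation of ROC curves. Stat. Med. **28**, 349–359 (2009)

Gevers, L.: On interpersonal comparability and social welfare orderings. Econometrica **47**, 75–89 (1979)

Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)

Hall, P.G., Hyndman, R.J.: Improved methods for bandwidth selection when estimating ROC curves. Stat. Probab. Lett. **64**, 181–189 (2003)

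Hsieh, F., Turnbull, B.W.: Nonparametric and semiparametric estimation of the receiver operating characteristic curve. Ann. Stat. **24**, 25–40 (1996)

Jokiel-Rokita, A., Pulit, M.: Nonparametric estimation of the ROC curve based on smoothed empirical distribution functions. Stat. Comput. **23**, 703–712 (2013)

Lloyd, C.J.: Using smoothed receiver operating characteristic curves to summarize and compare diagnostic systems. J. Am. Stat. Assoc. **93**, 1356–1364 (1998)

Lloyd, C.J., Yong, Z.: Kernel estimators of the ROC curve are better than empirical. Stat. Probab. Lett. **44**, 221–228 (1999)

Moran, S., Snir, M., Manber, U.: Applications of Ramsey's theorem to decision tree complexity. J. ACM **32**, 938–949 (1985)

Pulit, M.: A new method of kernel-smoothing estimation of the ROC curve. Metrika **79**, 603–634 (2016)

Qiu, P., Le, C.: ROC curve estimation based on local smoothing. J. Stat. Comput. Simul. **70**, 55–69 (2001)

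Ramsey, F.P.: On a problem of formal logic. Proc. Lond. Math. Soc. (2) **30**, 264–286 (1930)

Rufibach, K.: A smooth ROC curve estimator based on log-concave density estimates. Int. J. Biostat. **8**(1) (2012). arXiv:1103.1787

Stam, A.J.: Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inf. Control **2**, 101–112 (1959)

Yu, Q., Chow, M.-S.: Minimaxity of the empirical distribution function in invariant estimation. Ann. Stat. **19**, 935–951 (1991)

Yu, Q., Govindarajulu, Z.: Admissibility and minimaxity of the UMVU estimator of $P\{X<Y\}$. Ann. Stat. **23**, 598–607 (1995)

Zieliński, R.: Kernel estimators and the Dvoretzky–Kiefer–Wolfowitz inequality. Appl. Math. **34**, 401–404 (2007)
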